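\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=0.75]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\bf\Large Exact step size and damping conditions for the convergence of SGD-type methods on convex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the last iterate of vanilla, momentum and Nesterov accelerated SGD on smooth convex functions, which need not have a minimizer. We first show that the gradient tends to zero in $L^2$ for every vanishing non-summable sequence of learning rates, both without momentum and with damping bounded above and below. We then give an explicit necessary and sufficient condition for the convergence of the expected function value. It covers bounded damping and damping that decreases to zero, with no regularity assumption on the decrease. When the condition fails, a coercive function on $\R^d$ keeps the convergence guarantee if and only if it grows quadratically at infinity.
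\end{abstract}

\section{Introduction}

This article concerns stochastic gradient descent (SGD) type methods for the problem
\begin{equation}
\min_{x\in\mathcal H} f(x),
\end{equation}
where $\mathcal H$ is $\R^d$ or a real separable Hilbert space. Throughout, $f$ is convex, $f^*=\inf f$ is finite, and $f$ is $L$-smooth, that is, $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$. In machine learning $f$ is an average of sample losses, and its gradient is observed with a noise $\xi_k$. The learning rates $\alpha_k>0$ are deterministic and satisfy the divergence condition
\begin{equation}\label{div}
\alpha_n\to0,\qquad t_n:=\sum_{k=1}^n\alpha_k\to\infty .
\end{equation}
We take the three methods in the form used by Xiao and Yang \cite{XY}:

$\bullet$ vanilla SGD (vSGD)
\begin{equation}
x_k=x_{k-1}-\alpha_k\nabla f(x_{k-1})+\alpha_k\xi_k ;
\end{equation}

$\bullet$ momentum SGD (mSGD, $\vartheta=0$) and Nesterov accelerated SGD (NaSGD, $\vartheta=1$)
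\begin{equation}\label{mom}
\begin{aligned}
x_k&=x_{k-1}+\alpha_kv_k,\qquad v_k=q_kv_{k-1}-\alpha_kg_k+\alpha_k\xi_k,\\
q_k&=1-\mu_k\alpha_k,\qquad\quad\ \ g_k=\nabla f(x_{k-1}+\vartheta\alpha_kq_kv_{k-1}),
\end{aligned}
\end{equation}
where $\mu_k>0$ is a deterministic damping parameter. Let $\F_k=\sigma(x_0,v_0,\xi_1,\dots,\xi_k)$. We always assume that the noise and the initial values are \emph{admissible}: for some $M,V\ge0$,
\begin{equation}\label{noise}
\E[\xi_k|\F_{k-1}]=0,\quad \E[\|\xi_k\|^2|\F_{k-1}]\le M+V\|\nabla f(x_{k-1})\|^2,\quad \E f(x_0)+\E\|v_0\|^2<\infty .
\end{equation}

The classical theory of vSGD adds $\sum\alpha_k^2<\infty$ to \eqref{div}; see Bertsekas and Tsitsiklis \cite{BT}. For convex $f$ with a minimizer, Xiao and Yang \cite[Theorem 2]{XY} obtained $\E f(x_n)\to f^*$ under the weaker condition $\alpha_n\sum_{k\le n}\alpha_k^2\to0$. Liu and Zhou \cite{LZ} later proved nearly optimal last-iterate bounds. Grimmer and Shen \cite{GS} found the exact worst case for $V=0$ and $\alpha_k\le 3/(2L)$, and Condat and Richt\'arik \cite{CR} extended it to proximal steps. The noise term in \cite{GS} is of the order of
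\begin{equation}
\Lambda_n=\sum_{k=1}^n\frac{\alpha_k^2}{1+t_n-t_k},
\end{equation}
and it is attained by a function on $\R^{n+1}$ built for the horizon $n$. Beretta et al.\ \cite{BCCP} showed that a logarithmic loss at a fixed horizon occurs even for a nonsmooth function of one variable. For the gradient, the results of Tamizholi, Chandak and Singh \cite{TCS} on nonexpansive maps give $\E\|\nabla f(x_n)\|^2=O(\alpha_n\log^2n)$ when $\alpha_k\asymp k^{-a}$, $a\le1/2$, and the variance is bounded. They also show that one logarithm is unavoidable for general nonexpansive maps.

Less is known about \eqref{mom}, where the momentum factor $q_k$ tends to one. Sebbouh, Gower and Defazio \cite{SGD} treat convex problems with a particular momentum schedule tied to the step sizes. The continuous-time convergence results in \cite{MFAO,BS} assume square integrable noise. In \cite[Theorems 4--6]{XY}, the limit $\E\|\nabla f(x_n)\|^2\to0$ requires $\sum\alpha_k^2<\infty$, and $\E f(x_n)\to f^*$ is asserted under the extra hypothesis
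\begin{equation}\label{loj}
\exists K_0,\delta_0>0:\quad (f(x)-f^*)^2\le K_0\|\nabla f(x)\|^2\quad\text{whenever }\|\nabla f(x)\|^2\le\delta_0 .
\end{equation}

We ask exactly which schedules give convergence. For the momentum methods we assume
\begin{equation}\label{damp}
\gamma_k:=\frac{\alpha_k}{\mu_k}\to0,\qquad\sum_{k=1}^\infty\alpha_k\mu_k=\infty,\qquad \exists B\ge1:\ \mu_j\le B\mu_k\ \text{ for all }j\ge k .
\end{equation}
The first two requirements are those of \cite{XY}. The third holds for every nonincreasing damping, and for every \emph{bounded damping}, meaning $0<\bar\mu\le\mu_k\le\tilde\mu$. Our contributions are the following.

$\bullet$ \textit{Convergence of the gradient.} For vSGD, and for mSGD and NaSGD with bounded damping, \eqref{div} alone implies $\E\|\nabla f(x_n)\|^2\to0$ (Theorems \ref{th:grad} and \ref{th:mgrad}). For vSGD the bound contains no logarithm. The proofs rest on a trapezoid inequality for the expected values.

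$\bullet$ \textit{The exact condition for function values.} Our main result is Theorem \ref{th:main}. Under \eqref{damp}, mSGD and NaSGD satisfy $\E f(x_n)\to f^*$ on all admissible problems if and only if
\begin{equation}\label{crit}
\Lambda^\mu_n:=\sum_{k=1}^n\frac{\gamma_k^2}{\mu_k^{-2}+\sum_{j=k+1}^n\gamma_j}\longrightarrow0 .
\end{equation}
Neither \eqref{loj} nor a minimizer is needed. For nonincreasing $\gamma_k$ the condition reads $\gamma_n\log(1+\mu_nt_n)\to0$. For vSGD it is $\Lambda_n\to0$ (Theorem \ref{th:value}), which means $\alpha_n\log n\to0$ for nonincreasing steps. Sufficiency for vSGD is a mild extension of \cite{LZ,GS}. For the momentum methods, both directions are new as far as we know.

$\bullet$ \textit{A dichotomy for each objective.} Let $f$ be coercive on $\R^d$, that is, $f(x)\to\infty$ as $\|x\|\to\infty$. If
\begin{equation}\label{Q}
\liminf_{\|x\|\to\infty}f(x)/\|x\|^2>0,
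\end{equation}
then the condition above can be dropped. Otherwise it is necessary already for this single function. In particular, \eqref{loj} cannot replace it, contrary to what is stated in \cite{XY}; see Remark \ref{rem:false}.

Section \ref{sec:v} treats vSGD, Section \ref{sec:m} treats mSGD and NaSGD, and Section \ref{sec:c} concludes. In all proofs $f^*=0$, so that $\|\nabla f\|^2\le2Lf$. By induction, $\E f(x_k)$, $\E\|v_k\|^2$ and $\E\|x_k-x_0\|^2$ are finite for each $k$. The letters $c,C$ denote positive constants that may change from line to line and never depend on time indices.

\section{Convergence for vSGD}\label{sec:v}

We begin with three lemmas that serve for all the methods. The case $\rho=1$ of Lemma \ref{lm:seq}(a) is the suffix averaging argument of Shamir and Zhang \cite{SZ}, in the weighted form of Orabona \cite{Or}. The case $\rho>1$ will remove the logarithm.

\begin{lemma}[Sequences]\label{lm:seq}
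(a) Let $m\le p<n$, $\rho\ge1$, $w_j>0$, $z_j\ge0$ and $\Delta_j\in\R$. Put
\[
R_k=\sum_{j=k+1}^nw_j,\qquad X_k=\sum_{j=k+1}^n(w_j\Delta_{j-1}-z_j).
\]
Suppose that for $m\le k<p$ we have $X_k\le\tilde R_k\Delta_k$ with some $\tilde R_k\in[w_{k+1},R_k/\rho]$. Then
\[
\frac{X_p^+}{R_p^\rho}\le\frac{X_m^+}{R_m^\rho}+\sum_{k=m+1}^p\frac{z_k}{R_k^\rho}.
\]
(b) Let $\sigma_k>0$, $\sigma_k\to0$, $\sum\sigma_k=\infty$ and $T_k=\sum_{j=k+1}^n\sigma_j$. For fixed $N$, the sum of $\sigma_k^2/(1+T_k)$ over the $k\le n$ with $k\le N$ or $T_k<N$ tends to zero as $n\to\infty$.
\end{lemma}

\begin{proof}
(a) We have $X_k=X_{k-1}-w_k\Delta_{k-1}+z_k\le(1-w_k/\tilde R_{k-1})X_{k-1}+z_k$. By Bernoulli's inequality,
$0\le1-w_k/\tilde R_{k-1}\le1-\rho w_k/R_{k-1}\le(R_k/R_{k-1})^\rho$. Take positive parts, divide by $R_k^\rho$ and sum.

(b) Each term with $k\le N$ tends to zero. The indices with $T_k<N$ form an interval $[k_n,n]$ with $k_n\to\infty$, and they contribute at most $(N+\sigma_{k_n})\sup_{k\ge k_n}\sigma_k$.
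\end{proof}

Part (b) of the next lemma is the source of the trapezoid inequality. Proximal points at the scale of the remaining time also appear in \cite{GS,CR}, where they are used to bound function values.

\begin{lemma}\label{lm:cvx}
(a) For every $\epsilon>0$ there is an $\F_0$-measurable $u$ with $\|x_0-u\|$ bounded and $\E f(u)\le\epsilon$.

(b) Let $R>0$, $0<\theta<1$, $\lambda=(1-\theta)R$, and let $u$ minimize $f+\|\cdot-x\|^2/(2\lambda)$. Then $\|x-u\|^2\le\lambda f(x)$, and for every $x'$,
\[
Rf(u)+\tfrac12\|x-u\|^2-\tfrac12\|x'-u\|^2\le R\big[(1-\theta)f(x)+\theta f(x')\big]-\frac{1-2\theta}{2(1-\theta)^2}\|x-u\|^2 .
\]

(c) If $\mathcal H=\R^d$ and \eqref{Q} holds, then for every $\epsilon>0$ there is $c_\epsilon\in(0,1]$ with $\|\nabla f\|^2\ge c_\epsilon(f-\epsilon)$.
\end{lemma}

\begin{proof}
(a) Choose $a$ with $f(a)\le\epsilon/2$. Let $u=a$ if $\|x_0\|\le r$ and $u=x_0$ otherwise, and take $r$ large.

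(b) Since $x-u=\lambda\nabla f(u)$, convexity gives $\lambda f(u)\le\lambda f(x)-\|x-u\|^2$ and
\[
\theta R\,(f(u)-f(x'))\le\tfrac{\theta}{1-\theta}\|x-u\|\|x'-u\|\le\tfrac{\theta^2}{2(1-\theta)^2}\|x-u\|^2+\tfrac12\|x'-u\|^2 .
\]
Add the two inequalities.

(c) Place a minimizer at $0$. Then $\|x\|^2\le C(1+f(x))$ and $f(x)\le\|\nabla f(x)\|\|x\|$. Hence $\|\nabla f\|^2\ge cf^2/(1+f)$, which is at least $c_\epsilon f$ where $f\ge\epsilon$.
\end{proof}

The third lemma reduces necessity to a deterministic estimate. The \emph{kick} $(k,\zeta)$ is the run with $x_0=v_0=0$, $\xi_k=\zeta$ and $\xi_j=0$ for $j\ne k$. Rare jumps timed to a horizon, as in part (a), go back to Pemantle and Rosenthal \cite{PR} and were used for SGD in \cite{BCCP}. The use of one coordinate per step in part (b) is as in \cite{GS,TCS}.

\begin{lemma}\label{lm:kick}
Fix $L$ and one of the three methods with its schedule. Suppose that there are $\theta\in(0,1]$ and $\eta>0$ with the following property. For every large $N$ there are $n$, a set of indices $I\subset(N,n]$, and numbers $w_k>0$, $\lambda_k\in(0,1/N]$ for $k\in I$, such that
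\begin{itemize}
\item[(K1)] $\sum_{k\in I}\lambda_kw_k^2\ge\eta$;
\item[(K2)] if $k\in I$, $f$ is convex and $L$-smooth, $\min f=f(0)=0$ and $f(a)\le\lambda_k\|a\|^2$, then the kick $(k,\theta a/w_k)$ satisfies $\|x_n\|\ge\theta\|a\|/2$.
\end{itemize}
Then the following hold for the method started at rest at a minimizer.

(a) For every coercive convex $L$-smooth $f$ on $\R^d$ that violates \eqref{Q}, there are independent symmetric $\xi_k$ with $\E\|\xi_k\|^2\le1$ and $\limsup\E f(x_n)>f^*$.

(b) There are a convex $L$-smooth quadratic $f$ on $\ell^2$, independent symmetric $\xi_k$ with $\|\xi_k\|=1$, and deterministic $n_i\to\infty$ such that $f(x_{n_i})\ge f^*+\eta/4$ for every outcome.
\end{lemma}

\begin{proof}
(a) Place a minimizer at $0$ and let $\phi(r)=\min_{\|x\|=r}f(x)$. This function is continuous and nondecreasing, tends to infinity, and satisfies $\liminf_{r\to\infty}\phi(r)/r^2=0$. Fix $r_0$ with $\phi(r_0)>0$. For $0<\lambda<\phi(r_0)/r_0^2$, let $r_\lambda$ be the first $r>r_0$ with $\phi(r)=\lambda r^2$. Choose $a_\lambda$ with $\|a_\lambda\|=r_\lambda$ and $f(a_\lambda)=\lambda r_\lambda^2$.

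Since $\lambda r_\lambda^2\ge\phi(r_0)$, we have $r_\lambda\to\infty$ as $\lambda\to0$. Therefore
\[
F(\lambda):=\theta^2\lambda r_\lambda^2/4=\theta^2\phi(r_\lambda)/4\to\infty .
\]
Moreover $\phi(r)\ge\lambda r^2$ on $[r_0,r_\lambda]$. So for small $\lambda$, $\|x\|\ge\theta r_\lambda/2$ implies $f(x)\ge F(\lambda)$.

Apply the hypothesis repeatedly to obtain pairs $(n_i,I_i)$, $i\ge1$, with $I_i\subset(n_{i-1},n_i]$. Take $N$ so large each time that the last implication holds and $F(\lambda_k)\ge2^i\eta$ for $k\in I_i$. Put $\zeta_k=\theta a_{\lambda_k}/w_k$. Then $F(\lambda_k)/\|\zeta_k\|^2=\lambda_kw_k^2/4$. By (K1) we can choose $\pi_k\in[0,\|\zeta_k\|^{-2}]$ with
\[
\sum_{k\in I_i}\pi_kF(\lambda_k)=\eta/4\quad\text{for every }i .
\]
It follows that $\sum_k\pi_k\le1/4$. Let $\xi_k=\pm\zeta_k$ with probability $\pi_k/2$ each and $\xi_k=0$ otherwise, independently, with $\xi_k=0$ outside $\bigcup I_i$. The run equals the kick $(k,\zeta_k)$ with probability at least $\pi_k/4$, and these events are disjoint. By (K2), $\E f(x_{n_i})\ge\eta/16$.

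(b) Choose disjoint $I_i$ in the same way, with $2\lambda_k\le L$, and put $\lambda_k=0$ elsewhere. Let $f(x)=\sum_k\lambda_k\ip{x}{e_k}^2$ and $\xi_k=\pm e_k$ with independent fair signs. The $k$-th coordinate performs the kick $(k,\pm1)$ for the function $s\mapsto\lambda_ks^2$. So (K2) with $a=\pm w_k/\theta$ gives $|\ip{x_{n_i}}{e_k}|\ge w_k/2$ for $k\in I_i$. Now use (K1).
\end{proof}

For the rest of this section, put $h_j=\E f(x_j)$, $G_j=\E\|\nabla f(x_j)\|^2$,
\[
w_j=\alpha_j,\qquad R_k=t_n-t_k,\qquad z_j=\tfrac12\alpha_j^2\big(M+(1+V)G_{j-1}\big).
\]
Smoothness gives the first inequality below. Expanding $\|x_j-u\|^2$ and using convexity gives the second, for every $\F_k$-measurable $u$ with $\E\|x_k-u\|^2<\infty$:
\begin{gather}
h_j\le h_{j-1}-\alpha_jG_{j-1}+Lz_j,\label{desc}\\
\sum_{j=k+1}^n(\alpha_jh_{j-1}-z_j)\le\E\Big[R_kf(u)+\tfrac12\|x_k-u\|^2-\tfrac12\|x_n-u\|^2\Big].\label{dist}
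\end{gather}
In the convergence proofs we discard finitely many steps and assume $\alpha_k\le1$. For large $n$, let $p$ be the largest index with $R_p\ge1$, so that $R_p<2$, and let $\bar z=\sum_{j=p+1}^nz_j$.

\begin{theorem}\label{th:grad}
Under \eqref{div} and \eqref{noise}, vSGD satisfies
\[
\E\|\nabla f(x_n)\|^2=O\Big(\frac1{t_n}+\sum_{k=1}^n\frac{\alpha_k^2}{(1+t_n-t_k)^2}\Big)\longrightarrow0 .
\]
If $f$ has a minimizer $x^*$ and $\E\|x_0-x^*\|^2<\infty$, then $1/t_n$ can be replaced by $1/t_n^2$.
\end{theorem}

\begin{proof}
Insert in \eqref{dist} the point $u$ of Lemma \ref{lm:cvx}(b) with $\theta=1/2$, $R=R_k$, $x=x_k$ and $x'=x_n$. It is a continuous function of $x_k$ alone. We obtain the trapezoid inequality
\begin{equation}\label{trap}
\sum_{j=k+1}^n(\alpha_jh_{j-1}-z_j)\le R_k\,\frac{h_k+h_n}2,\qquad 0\le k<n .
\end{equation}
With $\Delta_j=h_j-h_n$ this says $X_k\le\frac12R_k\Delta_k$. For $k<p$ we have $R_k\ge1+\alpha_{k+1}\ge2\alpha_{k+1}$. So Lemma \ref{lm:seq}(a) applies with $\rho=2$ and gives
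\begin{equation}\label{Xp}
\frac{X_p^+}{4}\le\frac{X_0^+}{t_n^2}+\sum_{k=1}^p\frac{z_k}{R_k^2}.
\end{equation}

Next we bound $X_p$ from below. For $p\le i<j\le n$, smoothness and the orthogonality of the $\xi_l$ give
\[
\sqrt{G_j}\le\sqrt{G_i}+L\sqrt{2\bar z}+L\sum_{l=i+1}^j\alpha_l\sqrt{G_{l-1}} .
\]
By Gronwall's lemma, $G_n\le C(G_i+\bar z)$ for $p\le i\le n$. By \eqref{desc}, $\Delta_{j-1}\ge\sum_{i=j}^n\alpha_iG_{i-1}-L\bar z$ for $j>p$. Since $\sum_{p<j\le i\le n}\alpha_j\alpha_i\in[\frac12,4]$, we get $X_p\ge cG_n-C\bar z$. With \eqref{Xp},
\begin{equation}\label{Gn}
G_n\le C\frac{X_0^+}{t_n^2}+C\sum_{k=1}^n\frac{\alpha_k^2(M+G_{k-1})}{(1+R_k)^2}.
\end{equation}
Here $X_0\le t_nh_0/2$ by \eqref{trap}. If $x^*$ exists, then also $X_0\le\frac12\E\|x_0-x^*\|^2$ by \eqref{dist}.

Finally, $\sum_k\alpha_k(1+R_k)^{-2}\le4$, each term of this sum tends to zero, and $\alpha_k\to0$. Hence $\sum_k\alpha_k^2(1+R_k)^{-2}\to0$. Thus \eqref{Gn} gives $G_n\le C+\frac12\max_{k<n}G_k$ for large $n$, so $(G_n)$ is bounded. Inserting this bound in \eqref{Gn} proves the theorem.
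\end{proof}

\begin{remark}
Let $\alpha_k\asymp k^{-a}$ with $0<a<1$. If a minimizer exists and $x_0$ is deterministic, the bound is $O(n^{-a}+n^{-2(1-a)})$, which is $O(n^{-2/3})$ at $a=2/3$. The best rate in \cite{TCS} under bounded variance, for the larger class of nonexpansive maps, is $O(n^{-1/2}\log^2n)$.
\end{remark}

Function values need more than \eqref{div}.

\begin{theorem}\label{th:value}
Assume \eqref{div} and consider vSGD.

(a) If $\Lambda_n\to0$, then $\E f(x_n)\to f^*$ for every $f$ and all admissible noise and initial values.

(b) If $\Lambda_n\not\to0$ and $f$ is coercive on $\R^d$, then $\E f(x_n)\to f^*$ holds for all admissible noise and initial values if and only if $f$ satisfies \eqref{Q}.

(c) If $\Lambda_n\not\to0$, then for some convex quadratic on $\ell^2$ and some admissible noise with $\|\xi_k\|=1$, $f(x_n)$ does not tend to $f^*$ even in probability.
\end{theorem}

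\begin{proof}
(a) Take $u=x_k$ in \eqref{dist}. Then Lemma \ref{lm:seq}(a) applies with $\rho=1$ and $\Delta_j=h_j$. By \eqref{desc}, $h_n\le h_{j-1}+L\bar z$ for $j>p$, so $h_n\le X_p/R_p+(L+1)\bar z$. We bound $X_0$ by \eqref{dist} with the point $u$ of Lemma \ref{lm:cvx}(a). This gives
\[
h_n\le\epsilon+\frac{\E\|x_0-u\|^2}{2t_n}+C\Lambda_n\Big(1+\max_{k<n}h_k\Big).
\]
As before, $(h_n)$ is bounded, and then $\limsup h_n\le\epsilon$.

(b), (c) Suppose first that \eqref{Q} holds. For large $j$, \eqref{desc} gives $h_j\le h_{j-1}-\frac12\alpha_jG_{j-1}+\frac12LM\alpha_j^2$. By Lemma \ref{lm:cvx}(c), $h_j-2\epsilon\le(1-c_\epsilon\alpha_j/2)(h_{j-1}-2\epsilon)$ for large $j$. Hence $\limsup h_j\le2\epsilon$.

It remains to verify the hypothesis of Lemma \ref{lm:kick}. Choose $\eta$ with $0<8\eta<\limsup\Lambda_n$, and let $N$ be so large that $\alpha_j\le1/L$ for $j>N$. Take
\[
\theta=1,\qquad \lambda_k=1/(8R_k),\qquad I=\{N<k\le n:R_k\ge N\}.
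\]
By Lemma \ref{lm:seq}(b), (K1) holds for some $n$. The kick in (K2) has $x_k=a$ and continues as gradient descent, so $\sum_{j>k}\alpha_j\|\nabla f(x_{j-1})\|^2\le2f(a)$. By Cauchy--Schwarz, $\|x_n-a\|^2\le2R_kf(a)\le\|a\|^2/4$. This gives (K2).
\end{proof}

\begin{remark}
Part (a) contains \cite[Theorem 2]{XY}. To see this, let $s_n=\sum_{k\le n}\alpha_k^2$ and assume $\alpha_ns_n\to0$. If $(s_n)$ is bounded, then $\Lambda_n\to0$ by dominated convergence. Otherwise let $i$ be the first index with $s_i\ge s_n/2$. For large $n$ we have $\alpha_k\le1/s_n$ on $[i,n]$, so $t_n-t_{i-1}\ge s_n^2/2$. The terms of $\Lambda_n$ with $t_n-t_k\ge s_n^2/2$ sum to at most $2/s_n$. The others have $k\ge i$ and sum to $O(\log s_n/s_n)$. For $\alpha_k=k^{-a}$, the range $a\in(1/3,1]$ of \cite{XY} becomes $a\in(0,1]$ by Corollary \ref{cor:mono} below.
\end{remark}

\section{Convergence of mSGD and NaSGD}\label{sec:m}

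\subsection{Lyapunov estimates}

Assume \eqref{damp}. The proofs are the same for both values of $\vartheta$. We replace the damping by a monotone sequence and put
\[
\nu_k=\min_{i\le k}\mu_i,\qquad \ell_k=1/\nu_k,\qquad\sigma_k=\alpha_k\ell_k,\qquad\bar\sigma_m=\sup_{k>m}\sigma_k,\qquad T_k=\sum_{j=k+1}^n\sigma_j .
\]
Then $\nu_k\le\mu_k\le B\nu_k$. Hence $\bar\sigma_m\to0$, $\sum\alpha_k\nu_k=\sum\sigma_k=\infty$, \eqref{div} holds, and
\begin{equation}\label{equiv}
\alpha_k^2=\alpha_k\nu_k\sigma_k,\qquad\Lambda_n^\mu\asymp\sum_{k=1}^n\frac{\sigma_k^2}{\ell_k^2+T_k}.
\end{equation}
Unless stated otherwise, constants in this section depend only on $L,V,B,\mu_1$. The index $m\ge1$ is always so large that $\bar\sigma_m$ is small in terms of these constants. Since $\alpha_j\le\mu_1\bar\sigma_m$ for $j>m$, we may assume $\alpha_j\mu_j\le\frac12$ and $\alpha_j\le\min(1,\ell_1/8)$ for such $j$. We now write
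\[
K_j=\E\|v_j\|^2,\quad G_j=\E\|\nabla f(x_j)\|^2,\quad h_j=\E f(x_j)+\tfrac12K_j,\quad Y_j=K_j+G_j,\quad U_j=M+Y_{j-1}.
\]
Note that $Y_j\le Ch_j$. The first lemma uses the Lyapunov function of \cite{XY}.

\begin{lemma}\label{lm:energy}
For $j>m$ we have $K_j\le2K_{j-1}+C\alpha_j^2U_j$ and
\begin{equation}\label{energy}
h_j\le h_{j-1}-\tfrac12\alpha_j\nu_jK_{j-1}+C\alpha_j^2U_j .
\end{equation}
There are numbers $\mathcal L_j\in[ch_j,2h_j]$ such that
\begin{equation}\label{lyap}
\mathcal L_j\le\mathcal L_{j-1}-c\alpha_j\nu_jY_{j-1}+CM\alpha_j^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\|g_j-\nabla f(x_{j-1})\|\le L\alpha_j\|v_{j-1}\|$. Hence $\E\|g_j-\xi_j\|^2\le CU_j$, which gives the bound on $K_j$. Next,
\begin{align*}
\E f(x_j)&\le\E f(x_{j-1})+\alpha_jq_j\E\ip{\nabla f(x_{j-1})}{v_{j-1}}+C\alpha_j^2U_j,\\
\tfrac12K_j&\le\tfrac12q_j^2K_{j-1}-\alpha_jq_j\E\ip{g_j}{v_{j-1}}+C\alpha_j^2U_j .
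\end{align*}
The two inner product terms cancel up to $L\alpha_j^2K_{j-1}$, and $q_j^2\le1-\alpha_j\nu_j$. This proves \eqref{energy}.

Let $Z_j=\E\ip{v_j}{\nabla f(x_j)}$, so that $|Z_j|\le Ch_j$. By smoothness and Young's inequality,
\[
Z_j\le q_jZ_{j-1}-\alpha_j\E\ip{g_j}{\nabla f(x_{j-1})}+L\alpha_jK_j\le Z_{j-1}-\tfrac12\alpha_jG_{j-1}+C\alpha_jK_{j-1}+C\alpha_j^2U_j .
\]
For a small constant $\kappa>0$, the number $\tilde h_j=h_j+\kappa\nu_jZ_j$ lies in $[h_j/2,2h_j]$. Using \eqref{energy} and $\alpha_j^2\le\bar\sigma_m\alpha_j\nu_j$, we find
\[
\tilde h_j\le\big(1+C(\nu_{j-1}-\nu_j)\big)\tilde h_{j-1}-c\alpha_j\nu_jY_{j-1}+CM\alpha_j^2 .
\]
Let $\mathcal L_j$ be $\tilde h_j$ divided by $\prod_{i=2}^j(1+C(\nu_{i-1}-\nu_i))$. This product lies in $[1,e^{C\mu_1}]$, so \eqref{lyap} follows.
\end{proof}

To use convexity, fix a horizon $n>m$ and define
\[
b_j=\sum_{i=j}^n\alpha_i\prod_{l=j+1}^iq_l,\qquad b_j'=b_j-\alpha_j=q_{j+1}b_{j+1},\qquad w_j=\alpha_jb_j,\qquad R_k=\sum_{j=k+1}^nw_j,
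\]
with $b_{n+1}=0$. Thus $b_j$ is the displacement at time $n$ caused by a unit velocity at time $j$ when no force acts. These weights are a discrete finite-horizon version of those of Attouch and Cabot \cite{AC}. The quantity $Q_j$ below is modelled on the energies in \cite{SBC,AC}.

\begin{lemma}\label{lm:vir}
Let $m\le k<n$ and let $u$ be $\F_k$-measurable with $\E\|x_k-u\|^2<\infty$. Put $Q_j=\frac12\|x_j-u\|^2+b_j'\ip{x_j-u}{v_j}$. Then
\begin{equation}\label{vir}
\tfrac12\E\|x_n-u\|^2+\sum_{j=k+1}^nw_jh_{j-1}\le R_k\E f(u)+\E Q_k+\sum_{j=k+1}^nw_j\big(3K_{j-1}+C\alpha_j^2U_j\big).
\end{equation}
\end{lemma}

\begin{proof}
Substituting $x_j=x_{j-1}+\alpha_jv_j$ and $b_jv_j=b'_{j-1}v_{j-1}-w_j(g_j-\xi_j)$ gives
\[
Q_j-Q_{j-1}=-w_j\ip{x_{j-1}-u}{g_j-\xi_j}+\alpha_j(b_j-\alpha_j/2)\|v_j\|^2 .
\]
Convexity and smoothness, applied at the point where $g_j$ is evaluated, give
\[
\ip{x_{j-1}-u}{g_j}\ge f(x_{j-1})-f(u)-\tfrac L2\alpha_j^2\|v_{j-1}\|^2 .
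\]
Take expectations, use the bound on $K_j$, and sum over $j$. Finally, $b_n'=0$.
\end{proof}

In Lemmas \ref{lm:energy} and \ref{lm:vir} one may take $M=0$ at every step where $\xi_j=0$.

Put $\hat b_j=\max_{m<i\le j}b_i$ and $P_j=\hat b_j\ell_j$, with $P_m=0$. The sequence $P_j$ is nondecreasing, and $P_j\alpha_j\nu_j=\alpha_j\hat b_j\ge w_j$. So for $a_j,a_j'\ge0$, summation by parts gives
\begin{equation}\label{abel}
\sum_{j=k+1}^n\alpha_j\nu_j(a_j'-a_j)\ge0\ \ \forall k\in[m,n)\quad\Longrightarrow\quad\sum_{j=k+1}^nw_ja_j\le\sum_{j=k+1}^n\alpha_j\hat b_ja_j'\ \ \forall k\in[m,n).
\end{equation}
When the damping drops abruptly, $b_j$ can be much larger than $\ell_j$. The next lemma bounds the total excess.

\begin{lemma}\label{lm:w}
Assume $t_n-t_m\ge\ell_m$. Let $p\in[m,n)$ be the largest index with $t_n-t_p\ge\ell_p$, and let $D=t_n-t_p$. Then:
\begin{itemize}
\item[(i)] $\ell_p\le D\le2\ell_{p+1}$, \ $\sum_{j=p+1}^n\alpha_j\nu_j\le2$, \ and $cD^2\le R_p\le D^2$;
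\item[(ii)] $b_j\ge c\ell_j$ and $\hat b_j\le Cb_j$ for $m<j\le p$, \ and $\hat b_n\le2D$;
\item[(iii)] $\sum_{j=m+1}^p\alpha_j(b_j-2\ell_j)^+\le D^2$;
\item[(iv)] $c\big(D^2+\sum_{j=k+1}^p\sigma_j\big)\le R_k\le CT_k$ for $m\le k\le p$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By maximality, $D<\alpha_{p+1}+\ell_{p+1}\le2\ell_{p+1}$. So $\sum_{j=p+1}^n\alpha_j\nu_j\le D/\ell_{p+1}\le2$. Since $q_l\ge e^{-2B\alpha_l\nu_l}$, we get $e^{-4B}(t_n-t_{j-1})\le b_j\le t_n-t_{j-1}$ for $j>p$. The bounds on $R_p$ follow.

(ii) For $m<j\le p$, let $i\le n$ be the first index with $t_i-t_j\ge\ell_j$. Then $t_i-t_j\le2\ell_j$, so $q_{j+1}\cdots q_i\ge e^{-4B}$ and $b_j\ge e^{-4B}\ell_j$. Next,
\begin{equation}\label{rec}
b'_{j-1}=q_j(\alpha_j+b'_j)\le\alpha_j\nu_j\,\ell_j+(1-\alpha_j\nu_j)\,b'_j .
\end{equation}
Iterating gives $b_i\le2b'_{i-1}\le2\max(\ell_j,b'_j)$ for $m<i\le j$. For $j\le p$ this is at most $Cb_j$, and for $j=p$ it is at most $2D$. Also $b_i\le D$ for $i>p$.

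(iii) Let $\chi_j=(b_j'-\ell_j)^+\ge(b_j-2\ell_j)^+$. By \eqref{rec}, $\chi_{j-1}\le(1-\alpha_j\nu_j)\chi_j+\ell_j-\ell_{j-1}$. Summing gives $\sum_{j=m+1}^p\alpha_j\nu_j\chi_j\le\chi_p+\ell_p\le D$. Now use $\nu_j\ge1/D$ for $j\le p$.

(iv) The lower bound follows from (i) and (ii). By (i) and (iii), $R_k\le2D^2+2\sum_{j=k+1}^p\sigma_j$. Finally, $T_p\ge D\ell_{p+1}\ge D^2/2$.
\end{proof}

\subsection{Convergence of the gradient with bounded damping}

For convex $f$, the following theorem removes the condition $\sum\alpha_k^2<\infty$ from \cite[Theorems 4 and 5]{XY}.

\begin{theorem}\label{th:mgrad}
Assume \eqref{div}, \eqref{noise} and $0<\bar\mu\le\mu_k\le\tilde\mu$. Then mSGD and NaSGD satisfy
\[
\lim_{n\to\infty}\big(\E\|\nabla f(x_n)\|^2+\E\|v_n\|^2\big)=0 .
\]
\end{theorem}

\begin{proof}
Here \eqref{damp} holds, and constants may also depend on $\bar\mu$. Fix $m$ and let $n$ be large. By Lemma \ref{lm:w}, $\ell_1\le D\le2/\bar\mu$, $b_j\le C$, and $R_k\asymp t_n-t_k$ for $m\le k\le p$. Put
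\[
\Delta_k=h_k-h_n,\qquad\omega=\bar\sigma_m\Big(M+\max_{m\le j<n}Y_j\Big).
\]
Then $\alpha_j^2U_j\le C\alpha_j\omega$, and \eqref{energy} gives
\begin{equation}\label{diss}
c\sum_{j=k+1}^n\alpha_jK_{j-1}\le\Delta_k+C\omega(t_n-t_k),\qquad m\le k<n .
\end{equation}
So for $k\le p$, the last sum in \eqref{vir} is at most $C_1\Delta_k+C\omega R_k$, with a fixed constant $C_1>0$.

Let $p'$ be the largest index with $R_{p'}\ge20C_1+6D^2+1$. Since $w_j\le D^2$, we have $m\le p'<p$, $R_{p'}\le C$ and $R_{p'}-R_p\ge1$. For $m\le k\le p'$, insert in \eqref{vir} the point $u$ of Lemma \ref{lm:cvx}(b) with $\theta=1/4$, $R=R_k$, $x=x_k$ and $x'=x_n$. As $b_k'\le2D$, the cross term of $Q_k$ satisfies
\[
b_k'\ip{x_k-u}{v_k}-\tfrac49\|x_k-u\|^2\le\tfrac9{16}(b_k')^2\|v_k\|^2\le\tfrac38R_k\|v_k\|^2 .
\]
In expectation, the right side is the kinetic part of $\frac34R_kh_k$. We therefore obtain
\[
\sum_{j=k+1}^nw_j(\Delta_{j-1}-C\omega)\le\big(\tfrac34R_k+C_1\big)\Delta_k,\qquad w_{k+1}\le\tfrac34R_k+C_1\le\tfrac45R_k .
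\]
Apply Lemma \ref{lm:seq}(a) on $[m,p']$ with $\rho=5/4$ and $z_j=C\omega w_j$. Since $X_m^+\le R_mh_m$ and $\sum_{m<k\le p'}w_kR_k^{-5/4}\le C$, it gives $X_{p'}\le C(h_mR_m^{-1/4}+\omega)$.

On the other hand, \eqref{diss} shows that $\Delta_{j-1}\ge-C\omega$ for all $j>p'$. For $p'<j\le p$ it shows that $\Delta_{j-1}\ge c\sum_{i=p+1}^n\alpha_iK_{i-1}-C\omega$, and these $j$ have total weight at least one. Hence
\begin{equation}\label{calK}
\mathcal K:=\omega+\sum_{i=p+1}^n\alpha_iK_{i-1}\le C\big(h_mR_m^{-1/4}+\omega\big).
\end{equation}

We claim that $Y_n\le C\mathcal K$. By Lemma \ref{lm:energy}, $\sum_{i=p+1}^n\alpha_iK_i\le C\mathcal K$. So $\E\|x_n-x_i\|^2\le C\mathcal K$ for $p\le i\le n$, and $\E\|g_l-\nabla f(x_n)\|^2\le C\mathcal K$ for $p<l\le n$. Summing the velocity equation in \eqref{mom} then gives
\begin{equation}\label{obs}
\E\|v_j-v_i+(t_j-t_i)\nabla f(x_n)\|^2\le C\mathcal K,\qquad p\le i<j\le n .
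\end{equation}
The steps are at most $D/8$. So we can choose $t_i$ in the first quarter and $t_j$ in the last quarter of $[t_p,t_n]$ with $K_i,K_j\le8\mathcal K/D$. Then \eqref{obs} gives $G_n\le C\mathcal K$. Using \eqref{obs} again with $j=n$ gives $K_n\le C\mathcal K$, which proves the claim.

By \eqref{calK}, for all large $n$,
\[
Y_n\le Ch_mR_m^{-1/4}+C\bar\sigma_m\Big(M+\max_{m\le j<n}Y_j\Big),
\]
and $R_m\to\infty$ as $n\to\infty$. Taking $m$ with $C\bar\sigma_m\le\frac12$ shows that $(Y_n)$ is bounded. Now let $n\to\infty$ and then $m\to\infty$.
\end{proof}

\subsection{Convergence of function values with bounded or vanishing damping}

We can now prove the main result.

\begin{theorem}\label{th:main}
Assume \eqref{damp}, consider mSGD or NaSGD, and let $\Lambda_n^\mu$ be as in \eqref{crit}.

(a) If $\Lambda^\mu_n\to0$, then $\E f(x_n)\to f^*$ and $\E\|v_n\|^2\to0$ for every $f$ and all admissible noise and initial values.

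(b) If $\Lambda^\mu_n\not\to0$ and $f$ is coercive on $\R^d$, then $\E f(x_n)\to f^*$ holds for all admissible noise and initial values if and only if $f$ satisfies \eqref{Q}.

(c) If $\Lambda^\mu_n\not\to0$, then for some convex quadratic on $\ell^2$ and some admissible noise with $\|\xi_k\|=1$, $f(x_n)$ does not tend to $f^*$ even in probability.
\end{theorem}

\begin{proof}
The difficulty is the kinetic term in \eqref{vir}. In Steps 1 and 2 we control it by choosing the horizon to be a record time, at which \eqref{abel} applies.

\medskip\noindent\emph{Step 1: $\liminf h_n=0$.} Fix $m$ and $\epsilon>0$. By \eqref{lyap} and \eqref{equiv},
\[
W_n:=\sum_{j=m+1}^n\alpha_j\nu_j(\epsilon-Y_{j-1})\ge\sum_{j=m+1}^n\alpha_j\nu_j(\epsilon-CM\sigma_j)-C\mathcal L_m\longrightarrow\infty .
\]
So there are arbitrarily large $n$ with $W_n=\max_{m\le k\le n}W_k$. For these $n$, \eqref{abel} and Lemma \ref{lm:w}(i),(ii) give
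\[
\sum_{j=m+1}^nw_jY_{j-1}\le\epsilon\sum_{j=m+1}^n\alpha_j\hat b_j\le C\epsilon R_m .
\]
Use \eqref{vir} with $k=m$ and the point $u$ of Lemma \ref{lm:cvx}(a). Dividing by $R_m$, we get
\[
\inf_{j\ge m}h_j\le C\epsilon+CM\bar\sigma_m+\E Q_m/R_m .
\]
As $n\to\infty$, we have $\E Q_m=O(1+D)=O(1+\sqrt{R_m})$. Also $R_m\ge c(t_n-t_m)\to\infty$ by Lemma \ref{lm:w}(iv). Let $n\to\infty$, then $\epsilon\to0$, and then $m\to\infty$.

\medskip\noindent\emph{Step 2: proof of (a).} In this step constants may depend on $M$. Let $0<\epsilon<1/2$. By Step 1 there are arbitrarily large $m$ with $h_m\le\epsilon$. Suppose that $h_n>2\epsilon$ for some $n>m$, and take the first such $n$. For $m\le k<n$ we then have $h_k\le1$ and $h_k\le h_n$. Thus $U_j\le C$ for $m<j\le n$, and \eqref{energy} becomes
\begin{equation}\label{en2}
h_j-h_{j-1}\le\tfrac12\alpha_j\nu_j(C\sigma_j-K_{j-1}).
\end{equation}
If $t_n-t_m<\ell_m$, this gives $\epsilon<h_n-h_m\le C\bar\sigma_m$, which is false for large $m$. So Lemma \ref{lm:w} applies.

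The sum of \eqref{en2} over $k<j\le n$ has left side $h_n-h_k\ge0$. Hence \eqref{abel} applies with $a_j=K_{j-1}$ and $a_j'=C\sigma_j$. Take $u=x_k$ in \eqref{vir}, so that $Q_k=0$ and $\E f(u)\le h_k$. We obtain
\[
X_k:=\sum_{j=k+1}^n(w_jh_{j-1}-z_j)\le R_kh_k\quad(m\le k<n),\qquad z_j=C\alpha_j\hat b_j\sigma_j .
\]
Lemma \ref{lm:seq}(a) with $\rho=1$ gives $X_p/R_p\le h_m+\sum_{k=m+1}^pz_k/R_k$.

We estimate both sides with Lemma \ref{lm:w}. By \eqref{en2} and (i), $h_{j-1}\ge h_n-C\bar\sigma_m$ for $j>p$. Also $\sum_{j=p+1}^nz_j\le C\bar\sigma_mD^2\le C\bar\sigma_mR_p$. Hence $X_p/R_p\ge h_n-C\bar\sigma_m$. For $m<k\le p$, (ii) gives
\[
z_k\le C\sigma_k^2+C\bar\sigma_m\alpha_k(b_k-2\ell_k)^+ .
\]
Since $D\ge\ell_k$, (iii), (iv) and \eqref{equiv} yield $\sum_{k=m+1}^pz_k/R_k\le C\Lambda_p^\mu+C\bar\sigma_m$. Altogether,
\[
\epsilon<h_n-h_m\le C\Big(\bar\sigma_m+\sup_{i\ge m}\Lambda_i^\mu\Big).
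\]
This is false for large $m$. So $\limsup h_n\le2\epsilon$, which proves (a).

\medskip\noindent\emph{Step 3: convergence under \eqref{Q}.} By Lemma \ref{lm:cvx}(c), $Y_j\ge c_\epsilon(h_j-\epsilon)\ge\frac12c_\epsilon(\mathcal L_j-2\epsilon)$. Since $\sigma_j\to0$, \eqref{lyap} gives
$\mathcal L_j-3\epsilon\le(1-c\,c_\epsilon\alpha_j\nu_j)(\mathcal L_{j-1}-3\epsilon)$ for large $j$. As $\epsilon$ is arbitrary, $h_j\to0$.

\medskip
For the rest of (b) and for (c), we verify the hypothesis of Lemma \ref{lm:kick} with $N=m$. We take $V=0$, so no constant depends on $f$ except through $L$. Small constants $\delta,\theta\in(0,1)$, independent of $m$ and $n$, will be fixed in Step 5.

\medskip\noindent\emph{Step 4: choice of the kick times.} We discard the times that lie too close to the horizon or to a sharp drop of the damping. Call $k\in(m,p]$ \emph{good} if
\begin{equation}\label{good}
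P_j-P_{k-1}\le\delta\sum_{i=k}^jw_i\ \text{ for all }j\in[k,p],\qquad\text{and}\qquad D^2\le\delta\sum_{i=k+1}^pw_i .
\end{equation}
We bound the weight of the other indices by the rising sun argument of F.~Riesz. Take the smallest $k$ that violates the first condition, remove a violating interval $[k,j]$, and continue from $j+1$. The removed intervals are disjoint and cover all violations. Their total $w$-weight is at most $P_p/\delta\le2D^2/\delta$. The indices that violate the second condition form an interval ending at $p$, of weight at most $D^2/\delta+\max_i w_i\le2D^2/\delta$. By Lemma \ref{lm:w}, $\sigma_k\le Cw_k$ and $T_k\ge cD^2$ on $(m,p]$. Therefore
\begin{equation}\label{bad}
\sum_{k\in(m,p]\text{ not good}}\sigma_k^2/T_k\le C\bar\sigma_m/\delta .
\end{equation}

Choose $\eta_0>0$ such that the sum in \eqref{equiv} exceeds $3\eta_0$ for infinitely many $n$. Let $m$ be so large that the right side of \eqref{bad} is at most $\eta_0$. As $n\to\infty$ we have $p\to\infty$, and the terms of \eqref{equiv} with $k>p$ contribute at most $\sum_{k=p+1}^n\alpha_k^2\le2\bar\sigma_p\to0$. By Lemma \ref{lm:seq}(b), the contribution of the terms with $k\le m$ or $T_k<m$ also tends to zero. So for some $n$, the set $I$ of good $k$ with $T_k\ge m$ satisfies $\sum_{k\in I}\sigma_k^2/T_k\ge\eta_0$. With $\lambda_k=\theta^2/T_k$, this gives (K1) with $\eta=c\theta^2\eta_0$.

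\medskip\noindent\emph{Step 5: proof of (K2).} Let $k\in I$ and $f(a)\le\lambda_k\|a\|^2$, and consider the kick $(k,\theta a/w_k)$. Then $b_kv_k=\theta a$ and $x_k=\alpha_kv_k$. With $u=a$, we get
\begin{equation}\label{start}
b_k^2h_k\le C\theta^2\|a\|^2,\qquad Q_k\le\tfrac12\|x_k+b_k'v_k-a\|^2=\tfrac12(1-\theta)^2\|a\|^2 .
\end{equation}
There is no noise after time $k$, so we take $M=0$. By \eqref{lyap}, the nonincreasing sequence $\underline h_j=\min_{k\le i\le j}h_i$ satisfies $\underline h_j\le h_j\le C\underline h_j$. Put $\Sigma=\sum_{j=k+1}^nw_jh_{j-1}$.

Multiply \eqref{energy} by $2P_j$ and sum by parts. Using $\hat b_j\le Cb_j$ for $j\le p$, we find
\[
\sum_{j=k+1}^pw_jK_{j-1}\le2P_kh_k+2\sum_{j=k+1}^p(P_j-P_{j-1})h_{j-1}+C\bar\sigma_m\Sigma .
\]
By the first condition in \eqref{good}, the partial sums of $P_j-P_{j-1}-\delta w_j$, starting at $j=k+1$, are at most $\delta w_k$. Since $\underline h$ is nonincreasing and nonnegative, another summation by parts gives
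\[
\sum_{j=k+1}^p(P_j-P_{j-1})\underline h_{j-1}\le\delta w_kh_k+\delta\Sigma .
\]
By the second condition in \eqref{good}, $\sum_{j=p+1}^nw_jK_{j-1}\le CD^2\underline h_p\le C\delta\Sigma$. As $P_k+w_k\le Cb_k^2$, the last sum in \eqref{vir} is therefore at most
\[
Cb_k^2h_k+C_2(\delta+\bar\sigma_m)\Sigma,
\]
with a constant $C_2\ge1$ that does not depend on $\delta$. Fix $\delta=1/(2C_2)$ and let $\bar\sigma_m\le\delta$. The term in $\Sigma$ is then absorbed by the left side of \eqref{vir}. Moreover $R_kf(a)\le C\theta^2\|a\|^2$ by Lemma \ref{lm:w}(iv). With \eqref{start}, we conclude that
\[
\|x_n-a\|^2\le\big((1-\theta)^2+C\theta^2\big)\|a\|^2\le(1-\theta)\|a\|^2
\]
for a small fixed $\theta$. Hence $\|x_n\|\ge\theta\|a\|/2$, and Lemma \ref{lm:kick} completes the proof.
\end{proof}

For bounded damping we have $\Lambda_n^\mu\asymp\Lambda_n$, so all three methods admit exactly the same step sizes. For monotone schedules the condition has a simple form.

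\begin{corollary}\label{cor:mono}
Assume \eqref{damp} and let $\gamma_k$ be nonincreasing. Then
\[
\Lambda_n^\mu\to0\quad\Longleftrightarrow\quad\frac{\alpha_n}{\mu_n}\log(1+\mu_nt_n)\to0 .
\]
For nonincreasing $\alpha_k$ satisfying \eqref{div}, $\Lambda_n\to0$ if and only if $\alpha_n\log n\to0$.
\end{corollary}

\begin{proof}
The condition on the right is equivalent to $\sigma_n\log(1+t_n/\ell_n)\to0$, and $\sigma_j\le B\sigma_k$ for $j\ge k$. Since $T_k\ge\ell_k(t_n-t_k)$,
\begin{equation}\label{simple}
\Lambda_n^\mu\le C\sum_{k=1}^n\frac{\sigma_k\alpha_k}{\ell_k+t_n-t_k}.
\end{equation}
Let $i$ be the first index with $t_i\ge t_n/2$. The terms with $k<i$ sum to at most $2t_n^{-1}\sum_{k\le n}\sigma_k\alpha_k\to0$. For large $n$ we have $\alpha_k\le\ell_i$ when $k\ge i$, and comparison with an integral bounds the remaining terms by $C\sigma_i\log(1+2t_i/\ell_i)$. This proves the implication from right to left.

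Conversely, let $\sigma_n\log(1+t_n/\ell_n)\ge\eta>0$ along a subsequence, on which necessarily $t_n/\ell_n\to\infty$. Split $[1,n]$ into the intervals $J_i=\{k\le n:2^{-i-1}\ell_n<\ell_k\le2^{-i}\ell_n\}$, $i\ge0$. One of them has $\sum_{k\in J_i}\alpha_k\ge2^{-i-1}t_n$. With $n'=\max J_i$ and $\ell=2^{-i}\ell_n$, \eqref{equiv} gives
\[
\Lambda_{n'}^\mu\ge c\sigma_n\sum_{k\in J_i}\frac{\alpha_k}{\ell+t_{n'}-t_k}\ge c\sigma_n\log\Big(1+\frac{t_n}{2\ell_n}\Big)\ge c\eta .
\]
Also $t_{n'}\ge\ell_1t_n/(2\ell_n)\to\infty$. So $\Lambda_n^\mu\not\to0$.

For the last statement take $\mu_k=1$, and use $n\alpha_n\le t_n\le n\alpha_1$ and $\alpha_n\log\alpha_n\to0$.
\end{proof}

\begin{remark}
If $\mu_kt_k$ is bounded, then \eqref{simple} gives $\Lambda_n^\mu=O(t_n^{-1}\sum_{k\le n}\sigma_k\alpha_k)\to0$. For the Nesterov-type damping $\mu_k=r/t_k$, with any $r>0$, condition \eqref{damp} reduces under \eqref{div} to $\alpha_kt_k\to0$. This alone therefore gives $\E f(x_n)\to f^*$.
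\end{remark}

\begin{remark}\label{rem:false}
The function $f(x)=\sqrt{1+x^2}-1$ is convex, $1$-smooth and coercive. It satisfies \eqref{loj} with $K_0=1$ and $\delta_0=1/2$, but it violates \eqref{Q}. Take $\alpha_k=1/\log(k+2)$, and $\mu_k=1$ or $\mu_k=\sqrt{\alpha_k}$. By Corollary \ref{cor:mono} and part (b) of Theorems \ref{th:value} and \ref{th:main}, $\E f(x_n)\not\to f^*$ for some admissible noise. So Theorem 3 of \cite{XY}, and the last assertions of its Theorems 4--6, do not hold under \eqref{noise} as stated. They hold in probability for vSGD and for bounded damping: Theorems \ref{th:grad} and \ref{th:mgrad} give $\nabla f(x_n)\to0$ in probability, and \eqref{loj} then gives $f(x_n)\to f^*$ in probability.
\end{remark}

\section{Conclusion}\label{sec:c}

On smooth convex problems, the divergence condition alone makes the gradient vanish in $L^2$, both without momentum and with bounded damping. The expected function value converges on all problems exactly when $\Lambda_n\to0$ for vSGD, and exactly when $\Lambda_n^\mu\to0$ for mSGD and NaSGD under \eqref{damp}. Among coercive functions on $\R^d$, only those with quadratic growth at infinity are exempt from this condition.

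The necessity statements concern the whole noise class \eqref{noise} and use time-dependent noise. They make no claim about uniform sampling from a fixed finite sum. The last requirement in \eqref{damp} replaces the condition on $\mu_{k-1}-\mu_k$ in \cite[Theorem 6]{XY} and is not implied by it. We leave open the exact condition for arbitrary damping, and the convergence of the gradient under vanishing damping when \eqref{crit} fails.

\begin{thebibliography}{99}

\bibitem{AC} H.~Attouch and A.~Cabot. Asymptotic stabilization of inertial gradient dynamics with time-dependent viscosity. \emph{J. Differential Equations}, 263:5412--5458, 2017.

\bibitem{BCCP} G.~Beretta, T.~Cesari, R.~Colomboni, and A.~Paudice. New bounds for the last iterate of the stochastic subgradient method. arXiv:2606.24879, 2026.

\bibitem{BT} D.~P. Bertsekas and J.~N. Tsitsiklis. Gradient convergence in gradient methods with errors. \emph{SIAM J. Optim.}, 10:627--642, 2000.

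\bibitem{BS} R.~I. Bo\c{t} and C.~Schindler. Long-time analysis of stochastic heavy ball dynamics for convex optimization and monotone equations. arXiv:2510.02951, 2025.

\bibitem{CR} L.~Condat and P.~Richt\'arik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.

\bibitem{GS} B.~Grimmer and Q.~Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.

\bibitem{LZ} Z.~Liu and Z.~Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. In \emph{ICLR}, 2024. arXiv:2312.08531.

\bibitem{MFAO} R.~Maulen-Soto, J.~Fadili, H.~Attouch, and P.~Ochs. An SDE perspective on stochastic inertial gradient dynamics with time-dependent viscosity and geometric damping. arXiv:2407.04562, 2024.

\bibitem{Or} F.~Orabona. Last iterate of SGD converges (even in unbounded domains). Blog post, 2020.

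\bibitem{PR} R.~Pemantle and J.~S. Rosenthal. Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$. \emph{Stochastic Process. Appl.}, 82:143--155, 1999.

\bibitem{SGD} O.~Sebbouh, R.~M. Gower, and A.~Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. In \emph{COLT}, pages 3935--3971, 2021.

\bibitem{SZ} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In \emph{ICML}, 2013.

\bibitem{SBC} W.~Su, S.~Boyd, and E.~J. Cand\`es. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. \emph{J. Mach. Learn. Res.}, 17(153):1--43, 2016.

\bibitem{TCS} R.~Tamizholi, S.~Chandak, and R.~Singh. Optimal last-iterate bounds for nonexpansive stochastic approximation. arXiv:2611.13846, 2026.

\bibitem{XY} T.~Xiao and G.~Yang. A convergence study of SGD-type methods for stochastic optimization. arXiv preprint, November 2022.

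\end{thebibliography}
\end{document}
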